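\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\UU{\mathbb{U}}
\def\KK{\mathbb{K}}
\def\dd{\mathcal{D}}
\def\jj{\mathcal{J}}
\def\ee{\mathcal{E}}
\def\ff{\mathcal{F}}
\def\ww{\mathcal{W}}
\def\one{\mathbf{1}}
\def\That{\widehat{T}}
\def\that{\widehat{\theta}}
\def\gap{\textsc{gap}}
\def\var{\mathrm{var}}
\def\wt{\mathrm{wt}}
\def\sd{\mathbin{\triangle}}
\def\subheading#1{\par\medskip\noindent{\bf #1}\par\noindent}

\begin{document}

\begin{center}
{\large\bf A sample size threshold for rapid mixing of the exponentially\\ weighted aggregation chain under Gaussian design}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
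Exponentially weighted aggregation estimators for sparse regression are computed by running a Metropolis-Hastings chain on subsets of the $p$ variables. \citet{PY} (=PY) proved rapid mixing for such a chain. They assumed the $s$ nonzero coefficients to be so large that the weights concentrate on a single subset.

This paper removes that assumption for independent Gaussian design and noise, with $s\ge(\log p)^3$ and a large enough constant in the size penalty. If the sample size satisfies $n\ge Cs(\log p)^{3/2}\log\log p$ then, for each $s$-sparse signal, the PY chain has relaxation time at most $600p$, except on an event of probability $p^{-2}$. The exponent $3/2$ cannot be reduced. If $Cs\log p\le n=o(s(\log p)^{3/2}/\log\log p)$, there is a signal for which the relaxation time is at least $sp^{1-o(1)}$ with probability tending to one, and is superpolynomial in $p$ with probability at least $p^{-o(1)}$.
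\end{abstract}

\section{Introduction}\label{intro}

Suppose $Y=X\theta+\epsilon$, where $X$ is an $n\times p$ matrix, $\epsilon\sim N(0,I_n)$, and $\theta$ has at most $s$ nonzero coordinates. Write $\Phi_S$ for the projection onto the span of the columns of $X$ indexed by~$S$. The aggregation estimators of \citet{RT} have the form $\sum_S\pi(S)\Phi_SY$, with weights $\pi(S)$ that decrease exponentially in a penalized residual sum of squares. The sum has $2^p$ terms, so in practice it is replaced by an average along a Metropolis-Hastings (M-H) chain. The oracle inequalities for these estimators need no assumption about the sizes of the coefficients.

The theory for the chain is less generous. \citet{PY} (=PY) bounded the relaxation time (the reciprocal of the spectral gap) of their chain by $60ps$, assuming a lower bound on the smallest nonzero coefficient. Their argument descends from that of \citet*{YWJ} (=YWJ), who treated a Bayesian posterior with each coefficient either large or negligible; see also \citet{ZYVRR}. Such assumptions put nearly all the weight on one subset, which leaves little to aggregate. For intermediate signals YWJ suspected, from simulations, that their chain might mix slowly.

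More recent work drops the signal strength assumption for spike-and-slab posteriors, using other algorithms. For random designs and signals drawn from the prior, \citet{K25,K26} sample in polynomial time with $n$ of order $s^3$, then $s^{3/2}$, up to logarithmic factors. \citet{LXC} reach order $s$, again up to logarithmic factors, with a diffusion method for Bernoulli-Gaussian priors. These results leave open the question of how many observations the M-H chain needs for an arbitrary sparse signal. For estimation, order $s\log p$ is enough.

We show that, for designs with independent Gaussian entries, the answer is
\[
n\approx s(\log p)^{3/2},
\]
to within factors of $\log\log p$. We assume throughout that $s\ge(\log p)^3$ and that the constant in the size penalty is large.

Above the threshold, Theorem~\ref{thm:main} bounds the relaxation time of the PY chain by $600p$ for each $s$-sparse $\theta$, with probability at least $1-p^{-2}$. The mixing time from an easily computed initializer is then of order $ps\log p$. That is smaller by a factor of $s$ than the bound PY obtained for strong signals.

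Below the threshold, Theorem~\ref{thm:slow} exhibits a signal for which the relaxation time is typically at least $sp^{1-o(1)}$. For that signal no polynomial bound at all can hold with a polynomially small exceptional probability. We prove superpolynomial slowness only on an event of probability $p^{-o(1)}$, and we do not know whether it is typical. The negative result concerns the spectral gap. It is not a claim about every sampling algorithm.

A heuristic explains the exponent. A variable is worth including when its $z$-statistic exceeds a level $\tau\asymp\sqrt{\log p}$. It is undecided under $\pi$ when the statistic lies within about $1/\tau$ of that level. Even if every coefficient sits at the critical size, the noise leaves only about $s/\tau$ variables undecided. Two of them interact with a random sign and a strength of about $\tau^2/\sqrt n$. The matrix of interactions among the undecided variables therefore has squared norm of about $s\tau^3/n$. The same balance gives the \citet{AT} line for a spin glass in a random field. The proofs use no results from spin glass theory.

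The paths used by YWJ and PY all climb to the true support, so they are not available to us. Instead we draw two independent subsets from $\pi$ and let them exchange the variables on which they disagree. The device is related to the duplicate variables of \citet{Leb} and to the complementary states by which \citet{JS} counted paths. Norms of small submatrices were used to prove rapid mixing for Ising models in strong fields by \citet{BER} and \citet{PS}; the latter also pass from a core region to a larger one by drift conditions. For the negative result we perturb the data in a direction determined by the two subsets, in the spirit of the invariance arguments of \citet{AC} and \citet{Pan}.

\section{Mixing times and spectral gaps}\label{mixing}

Let $P$ be a transition matrix on a finite set, reversible with respect to $\pi$, with edge weights $Q\{S,S'\}=\pi(S)P(S,S')$. Its spectral gap is
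\[
\gap(P)=\inf_f\frac{\ee(f)}{\var_\pi f}
\qquad\text{where }\ee(f)=\sum_{\{S,S'\}}Q\{S,S'\}\,(f(S)-f(S'))^2 .
\]
We write $\pi(f)$ for the expectation of $f$ under $\pi$. Four standard facts will be needed.

\begin{enumerate}[(F1)]
\item The lazy chain $\widetilde P=(I+P)/2$ satisfies
$\|\widetilde P^k(S,\cdot)-\pi\|_{\rm TV}\le\pi(S)^{-1/2}e^{-k\,\gap(P)/2}$
\citep[Proposition~3]{DS}.

\item Let $a\{S,S'\}\ge0$ be symmetric weights and let $V$ be a positive function. Then
\[
\sum_S\frac{f(S)^2}{V(S)}\sum_{S'}a\{S,S'\}\,(V(S)-V(S'))
\le\sum_{\{S,S'\}}a\{S,S'\}\,(f(S)-f(S'))^2 .
\]
This follows edge by edge from $(V-V')(f^2/V-f'^2/V')\le(f-f')^2$. It underlies the Lyapunov method of \citet{BBCG}.

\item Let $\kappa$ have a strictly positive distribution on a finite product space. Suppose that a change in any one coordinate moves the full conditional distributions of the other coordinates by total variation distances whose sum is at most $1/2$. Then
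$\var f(\kappa)\le2\sum_j\EE\,\var(f(\kappa)\mid\kappa_{-j})$.
This is the path coupling bound for the Gibbs sampler \citep[Theorems~13.1 and~14.6]{LP}.

\item If $\phi$ has density $e^{-W}$ with $\nabla^2W\succeq I/2$ then $\var F(\phi)\le2\,\EE\|\nabla F(\phi)\|^2$ \citep{BL}.
\end{enumerate}

\section{The Metropolis-Hastings chain}\label{chain}

We use the weights and the chain of PY without change. For positive constants $\beta$ and $D$,
\[
\pi(S)\propto\exp\left(\frac{\|\Phi_SY\|^2-2\,\mathrm{trace}(\Phi_S)-4n\one\{|S|>4s\}}{\beta}-D|S|\log p\right).
\]
The chain depends on an initializer $\That\subseteq[p]$. For a fixed constant $c_0$, call $\That$ \emph{admissible} if
\[
|\That|\le2s\qquad\text{and}\qquad\|(I-\Phi_{\That})X\theta\|^2\le c_0s\log p .
\]
Section~\ref{init} shows how to compute such a set. Write $S^j$ for $S\sd\{j\}$. A single flip proposes $S^j$ for a uniformly chosen $j$. The following proposals are accepted or rejected by the M-H rule for~$\pi$.
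\begin{enumerate}[(R1)]
\item From $S\ne\That$ with $|S|\le3s$, propose a single flip.
\item From $S$ with $|S|>3s$, propose either $\That$ or a single flip, with equal probabilities.
\item From $\That$, propose with equal probabilities either a single flip or a random set. The size of that set is uniform on $\{3s+1,\dots,p\}$, and the set is uniform given its size.
\end{enumerate}
Write $P$ for the resulting transition matrix.

\subheading{Standing assumptions and notation}
Rescaling the columns of $X$ changes neither $\pi$ nor $P$. We take the entries of $X$ to be independent $N(0,1/n)$, independent of $\epsilon$, so that the coefficients are measured in units of their standard errors. The vector $\theta$ is nonrandom and vanishes outside a set $T$ with $|T|=s$. We assume
\[
(\log p)^3\le s\le p/4,\qquad n\ge C_0s\log p,\qquad D\ge D_0,\qquad p\ge p_0 .
\]
Here $D_0$ depends only on $\beta$ and $c_0$. The constants $C_0$ and $p_0$, the generic constants $C$, and those implied by $O(\cdot)$ depend only on $\beta$, $c_0$ and $D$. The term $o(1)$ refers to $p\to\infty$.

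Put $\tau^2=\beta D\log p+2$ and $L=\log(e\tau)$, so that $L\asymp\log\log p$. With $r_S=(I-\Phi_S)Y$,
\begin{equation}\label{energy}
\pi(S)\propto\exp\left(-(\|r_S\|^2+\tau^2|S|)/\beta\right)\qquad\text{for }|S|\le4s .
\end{equation}
Write $G=X^\top X=I+\Gamma$, with principal submatrices $G_U$ and $\Gamma_U$. Matrix norms are operator norms. Variables outside $T$ are more numerous than those inside, so we count them more heavily:
\[
\wt(U)=|U\cap T|+\tau^2|U\setminus T|.
\]
Finally, put $\rho_d=\sqrt{dL/n}$.

\section{A lower bound on the spectral gap}\label{sec:theorem}

Under the standing assumptions the following events have probability $1-O(p^{-3})$.
\begin{enumerate}[(E1)]
\item $\|\Gamma_U\|\le1/10$ whenever $|U|\le6s$. Also $\|\Gamma_U\|\le C\rho_d$ whenever $\wt(U)\le d$ and $s/\tau\le d\le n/L$.
\item $\|\epsilon\|^2\le2n$, and $\|\Phi_U\epsilon\|^2\le20|U|\log p$ for every $U\subseteq[p]$.
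\end{enumerate}
For (E1), the singular values of a fixed $X_U$ lie within $(\sqrt{|U|}+t)/\sqrt n$ of $1$, except with probability $2e^{-t^2/2}$ \citep[Theorem~II.13]{DSz}. At most $e^{2dL}$ sets have $\wt(U)\le d$ when $d\ge s/\tau$. Take $t^2=6dL$ and sum over dyadic values of $d$. For the first assertion take $t^2=20s\log p$. For (E2), use a union bound with $\PP\{\chi^2_k\ge x\}\le2^{k/2}e^{-x/4}$.

On (E2), for an admissible $\That$ and every $S$,
\[
\|\Phi_SY\|^2-\|\Phi_{\That}Y\|^2\le\|(\Phi_{S\cup\That}-\Phi_{\That})Y\|^2\le2c_0s\log p+40(|S|+2s)\log p .
\]
If $D_0$ is large enough it follows that
\begin{equation}\label{big}
\frac{\pi(S)}{\pi(\That)}\le p^{Cs-2|S|}\quad\text{for all }S,
\qquad\qquad
\frac{\pi(S)}{\pi(\That)}\le p^{-3|S|}\quad\text{if }|S|>3s .
\end{equation}

\begin{theorem}\label{thm:main}
Under the standing assumptions, suppose
\[
n\ge C_0\,s(\log p)^{3/2}\log\log p .
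\]
Then, for each $\theta$ with at most $s$ nonzero coordinates, with probability at least $1-p^{-2}$ we have
$1/\gap(P)\le600p$ for every admissible $\That$.
\end{theorem}

The proof separates the contributions from flips and jumps. Define
\[
\dd(f)=\sum_{\{S,S^j\}}\min\{\pi(S),\pi(S^j)\}\,(f(S)-f(S^j))^2,
\qquad
\jj(f)=\sum_{|S|>3s}\pi(S)\,(f(S)-f(\That))^2 .
\]
The next lemma is proved in Section~\ref{proofs}.

\begin{lemma}\label{key}
Under the assumptions of Theorem~\ref{thm:main}, with probability $1-O(p^{-3})$ there is a collection $\KK$ of states such that, for every admissible $\That$ and every function $f$,
\begin{enumerate}[(i)]
\item $\pi(f^2)\le3\pi(f^2\one_\KK)+11\dd(f)+6\jj(f)$;
\item $\sum_{S,S'\in\KK}\pi(S)\pi(S')(f(S)-f(S'))^2\le64\dd(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) with $f\equiv1$ gives $\pi(\KK)\ge1/3$. For a general $f$, subtract a constant to make $\pi(f\one_\KK)=0$. The left side of (ii) then equals $2\pi(\KK)\pi(f^2\one_\KK)$, so that $\pi(f^2\one_\KK)\le96\dd(f)$. By~(i),
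\[
\var_\pi f\le299\dd(f)+6\jj(f).
\]
Each flip is proposed with probability at least $1/(2p)$, which gives $\dd(f)\le2p\,\ee(f)$. If $|S|>3s$, the jump from $\That$ to $S$ is proposed with probability at least $p^{-|S|-1}/2$. By \eqref{big}, $Q\{S,\That\}\ge\pi(S)/2$, which gives $\jj(f)\le2\ee(f)$. Thus $\var_\pi f\le(598p+12)\ee(f)$.
\end{proof}

\section{Proofs of technical lemmas}\label{proofs}

Throughout this section the assumptions of Theorem~\ref{thm:main} are in force. The quantity
\[
\eta=\sqrt{s\tau^3L/n}
\]
can be made as small as we please by the choice of $C_0$. No generic constant in this section depends on~$C_0$.

We first record some least squares identities. Abbreviate $S\cup\{j\}$ to $S+j$ and $S\setminus\{j\}$ to $S-j$. For $|S|\le4s$ let $\that_S\in\RR^p$ be the least squares coefficient vector supported by $S$. Define
\[
y(S)=\that_S+X^\top r_S=X^\top Y-\Gamma\that_S,
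\qquad
q_j(S)=\|(I-\Phi_{S-j})X_j\|^2 .
\]
The absolute $z$-statistic for variable $j$ is
\begin{equation}\label{zeta}
\zeta_j(S):=\left(\|r_{S-j}\|^2-\|r_{S+j}\|^2\right)^{1/2}=|y_j(S)|\,q_j(S)^{\pm1/2},
\end{equation}
with the plus sign when $j\in S$. If $|S+j|\le4s$ then
\begin{equation}\label{ratio}
\pi(S+j)/\pi(S-j)=\exp\left((\zeta_j(S)^2-\tau^2)/\beta\right),
\end{equation}
and the ratio is smaller if $|S+j|=4s+1$. Because $q_j(S)$ is a Schur complement, on (E1)
\begin{equation}\label{q}
0.9\le q_j(S)\le1.1\qquad\text{and}\qquad|q_j(S)-1|\le|\Gamma_{jj}|+2\|\Gamma_{S+j}\|^2 .
\end{equation}
The vectors $y(S)$ and $\that_S$ agree on $S$. Thus, for $h=\that_S-\that_{S'}$,
\begin{equation}\label{diff}
y(S)-y(S')=-\Gamma h\qquad\text{and}\qquad h_{S\cap S'}=-(\Gamma h)_{S\cap S'} .
\end{equation}

\subheading{A reference state}
The next lemma replaces the assumption on the smallest coefficient. The first step of its proof is an isolation argument of the kind used by \citet{BV}. For $S^*\subseteq T$ define the \emph{margins}
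\[
m_j=\begin{cases}\min\{\zeta_j(S^*),2\tau\}-\tau&\text{if }j\in S^*,\\ \tau-\zeta_j(S^*)&\text{if }j\in T\setminus S^*.\end{cases}
\]

\begin{lemma}\label{reference}
With probability $1-O(p^{-3})$ there exists an $S^*\subseteq T$ for which
\begin{enumerate}[(i)]
\item $\#\{j\in T:m_j\le t\}\le110\,s\tau t^2$ for all $t\ge1/\tau$;
\item $\zeta_j(S^*)\le2\tau$ for all $j\in T\setminus S^*$;
\item $|y_j(S^*)|\le\tau/4$ for all $j\notin T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on an $X_T$ with $\|\Gamma_T\|\le1/10$. Put $b=X_T^\top Y$. To begin with, let $S^*$ maximize
\[
H(S)=b_S^\top G_S^{-1}b_S-\tau^2|S|
\]
over subsets of $T$. Its margins are nonnegative. We claim that $\PP\{m_j\le t\}\le6t$, for which we may assume $t\le1/6$.

Fix all coordinates of $b$ except $b_j$, and define
\[
F(b_j)=\max_{S\ni j}H(S)-\max_{S\not\ni j}H(S).
\]
The function $F$ is convex. Suppose $F(b_j)\ge-\tau^2/2$ and $S$ achieves the first maximum. Then $\zeta_j(S)^2-\tau^2=H(S)-H(S-j)\ge-\tau^2/2$, so that $|\partial H(S)/\partial b_j|=2|y_j(S)|\ge\tau$. Consequently, for $w\le\tau^2/2$ the set $\{|F|\le w\}$ consists of at most two intervals, each of length at most $2w/\tau$. The conditional distribution of $b_j$ is normal with variance at least $0.9$, so its density is below $1/2$. If $m_j\le t$ then $|F(b_j)|\le|\zeta_j(S^*)^2-\tau^2|\le3\tau t$. The claim follows.

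Integration gives $\EE(1+\tau m_j)^{-2}\le6/\tau$. Thus, with probability at least $1/2$, the noise vector lies in the set where
\[
\sum\nolimits_{j\in T}(1+\tau m_j)^{-2}\le12s/\tau .
\]
By Gaussian concentration, except with probability $p^{-4}$ there is an $\epsilon'$ in that set for which $\|\epsilon-\epsilon'\|\le3\sqrt{\log p}$. Now take $S^*$ to be the maximizer for $\epsilon'$. Write $m_j'$ for its margins under $\epsilon'$ and $m_j$ for its margins under $\epsilon$.

For fixed $S\subseteq T$ the map $Y\mapsto(\zeta_j(S))_{j\in T}$ is $2$-Lipschitz, by \eqref{zeta} and \eqref{q}. Hence, for $t\ge1/\tau$,
\[
\#\{m_j\le t\}\le\#\{m_j'\le2t\}+36t^{-2}\log p\le108\,s\tau t^2+36\tau^2\log p .
\]
The last term is below $s/\tau$ because $s\ge(\log p)^3$, which proves (i). For $j\in T\setminus S^*$ we have $\zeta_j(S^*)\le\tau+6\sqrt{\log p}\le2\tau$, which is (ii).

Under $\epsilon'$, comparison with $T$ bounds the residual sum of squares of $S^*$ by $\|\epsilon'\|^2+\tau^2s$. Thus $\|r_{S^*}\|^2\le4n$ when $\|\epsilon\|^2\le2n$. Choose the first $S^*$, in some fixed ordering, that satisfies this bound together with (i) and (ii). It is a function of $(X_T,\epsilon)$. For $j\notin T$, the variable $y_j(S^*)=X_j^\top r_{S^*}$ is conditionally centered normal with variance at most $4$. A union bound gives~(iii).
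\end{proof}

For the rest of the section assume (E1) and (E2), and fix $S^*$ as in Lemma~\ref{reference}. Put $d_0=Ks/\tau$, for a large constant $K$ that depends only on $\beta$. Define
\begin{align*}
\KK&=\{S:\wt(S\sd S^*)\le d_0\},\\
\UU_0&=\{S:|S|\le3s\text{ and }\zeta_j(S)\le2\tau\text{ for all }j\in T\setminus S\},\\
\UU&=\{S:|S|\le4s\text{ and }\zeta_j(S)\le3\tau\text{ for all }j\in T\setminus S\}.
\end{align*}

\subheading{Drift towards the reference state}
\vspace{-\baselineskip}
\begin{lemma}\label{drift}
Suppose $S\in\UU$. Put $A=S\sd S^*$ and $d=\max\{\wt(A),d_0\}$. There is a set $B\subseteq[p]$ with $\wt(B)\le d/10$ such that
\begin{enumerate}[(i)]
\item for $j\notin B$, we have $\zeta_j(S)>\tau$ if $j\in S^*$ and $\zeta_j(S)<\tau$ if $j\notin S^*$;
\item $\sum_{j\notin A\cup B}\wt(\{j\})\,\pi(S^j)/\pi(S)\le d/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h=\that_S-\that_{S^*}$. By the normal equations, Lemma~\ref{reference}, and the definition of $\UU$,
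\[
0.9\|h\|^2\le\|Xh\|^2=\sum_{j\in S\setminus S^*}h_jy_j(S^*)-\sum_{j\in S^*\setminus S}h_jy_j(S)\le3.2\,\tau\sqrt{|A|}\,\|h\| .
\]
Thus $\|h\|^2\le16\tau^2|A|$. By \eqref{diff} and (E1), $\|h_{S\cap S^*}\|\le C\rho_{s+d}\|h\|$. Also $\rho_{s+d}^2\le2\rho_d$, because $s/\tau\le d\le5s\tau^2$. For every $U$ with $\wt(U)\le d$ it follows that
\begin{equation}\label{perturb}
\|(\Gamma h)_U\|\le\|\Gamma_{A\cup U}\|\,\|h_A\|+\|\Gamma_{T\cup U}\|\,\|h_{S\cap S^*}\|\le C\rho_d\,\tau\sqrt{|A|}.
\end{equation}

\emph{Variables outside $T$.} Put $j$ into $B$ if $|(\Gamma h)_j|>\tau/4$. If these variables had total weight above $d/20$, we could choose from them a set $U$ with $d/20\le\wt(U)\le d$. As $|A|\le5s$, inequality~\eqref{perturb} would give $d/320\le C\rho_d^2\tau^2s=Cd\eta^2/\tau$, which is false.

Every other $j\notin T$ has $|y_j(S)|\le\tau/2$, and hence $\zeta_j(S)^2\le\tau^2/2$. Such variables satisfy (i). By \eqref{ratio} they contribute at most $\tau^2p^{1-D/2}\le d/20$ to the sum in (ii).

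\emph{Variables in $T$.} If $d\ge20s$, put all of $T$ into $B$. Otherwise define $t$ by $110\,s\tau(4t)^2=d/40$. Then $\tau\rho_d\le C\eta t$, and $t\ge1/\tau$ if $K$ is large. Put $j$ into $B$ if either $m_j\le4t$ or $|(\Gamma h)_j|>t$. At most $d/40$ variables are of the first kind, by Lemma~\ref{reference}. If more than $d/40$ were of the second kind, \eqref{perturb} would give $t^2d/40\le C\rho_d^2\tau^2d\le C\eta^2t^2d$, which is false for small $\eta$.

Consider $j\in T\setminus B$. By \eqref{q}, both $q_j(S)$ and $q_j(S^*)$ lie within $C\rho_d$ of $1$. Therefore
\[
\left|\min\{\zeta_j(S),2\tau\}-\min\{\zeta_j(S^*),2\tau\}\right|\le t+C\tau\rho_d\le2t<m_j/2 .
\]
Thus $\zeta_j(S)$ lies on the side of $\tau$ asserted by (i), at distance at least $m_j/2$. If $j\notin A$ then \eqref{ratio} gives $\pi(S^j)/\pi(S)\le e^{-\tau m_j/2\beta}$. By Lemma~\ref{reference}(i) these terms sum to at most
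\[
\frac{110s}{\tau}\sum_{k\ge1}k^2e^{-(k-1)/2\beta},
\]
which is below $d_0/20$ if $K$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}(i)]
First consider states outside $\UU_0$. If $|S|>3s$, put $\mathcal{G}(S)=\That$. Otherwise put $\mathcal{G}(S)=S+j$ for some $j\in T\setminus S$ with $\zeta_j(S)>2\tau$, so that $\pi(S)\le p^{-3D}\pi(\mathcal{G}(S))$. Together with \eqref{big}, this shows that the states mapped to any given $S'$ have total probability at most $2\pi(S')/p$. From $f(S)^2\le2(f(S)-f(\mathcal{G}(S)))^2+2f(\mathcal{G}(S))^2$ we get
\begin{equation}\label{outside}
\pi(f^2\one_{\UU_0^c})\le2\dd(f)+2\jj(f)+(4/p)\,\pi(f^2).
\end{equation}

Next apply (F2) with $V(S)=d_0+\wt(S\sd S^*)$. Take $a\{S,S^j\}=\min\{\pi(S),\pi(S^j)\}$ when both states belong to $\UU$, and let all other weights be zero. In the notation of Lemma~\ref{drift}, a flip of $j$ decreases $V$ by $\wt(\{j\})$ if $j\in A$ and increases it by the same amount otherwise. The function
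\[
\psi(S):=\frac{1}{\pi(S)V(S)}\sum\nolimits_ja\{S,S^j\}\,(V(S)-V(S^j))
\]
vanishes outside $\UU$. On $\UU$ it is at least $-(\wt(B)+d/10)/V(S)\ge-1/5$.

Suppose $S\in\UU_0\setminus\KK$ and $j\in A\setminus B$. Then $\pi(S^j)\ge\pi(S)$ by Lemma~\ref{drift}(i). Moreover $\zeta_j(S)\le2\tau$, by the definition of $\UU_0$ if $j\in S^*$ and by Lemma~\ref{drift}(i) otherwise. The flip therefore moves $\that_S$ by at most $3\tau$ in norm, and moves each coordinate of $y(S)$ by at most $0.3\tau$. It leaves $\zeta_j$ unchanged. By \eqref{zeta} and \eqref{q}, $S^j\in\UU$. Consequently
\[
\psi(S)\ge\frac{\wt(A)-\wt(B)-d/10}{V(S)}\ge\frac25\qquad\text{for }S\in\UU_0\setminus\KK .
\]
Fact (F2) now gives
\[
\tfrac25\,\pi(f^2\one_{\UU_0\setminus\KK})\le\dd(f)+\tfrac15\,\pi(f^2\one_\KK)+\tfrac15\,\pi(f^2\one_{\UU_0^c}).
\]
Combine with \eqref{outside} to get $(1-6/p)\,\pi(f^2)\le\frac32\pi(f^2\one_\KK)+\frac{11}2\dd(f)+3\jj(f)$, which implies~(i).
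\end{proof}

\subheading{Exchanges between two samples}
Two states of $\KK$ differ on a set $M$ for which $\tau^2\|\Gamma_M\|$ is small, even though $\tau^2\|\Gamma_T\|$ can be large. The next proof conditions in such a way that only the variables in $M$ can enter or leave.

\begin{proof}[Proof of Lemma~\ref{key}(ii)]
Let $S$ and $S'$ be independent draws from $\pi$, and put $U=S\cup S'$. Form $M$ by adding to $S\sd S'$ each element of $S\cap S'$, independently with probability $1/p$. Call $(U,M)$ \emph{good} if $\wt(U)\le2s$ and $\wt(M)\le2d_0$. Given that both states lie in $\KK$, the pair $(U,M)$ is good with probability at least $(1-1/p)^p\ge1/4$. It suffices to show that
\begin{equation}\label{goal}
\EE\,(f(S)-f(S'))^2\one\{\text{good}\}\le16\dd(f).
\end{equation}

\emph{Step 1: conditioning.} On the good event draw $u\sim N(\that_S,\frac\beta2G_S^{-1})$, supported by $S$. Draw $u'$ from $S'$ in the same way, independently. By \eqref{energy}, the pair $(S,u)$ has density proportional to
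\[
a_0^{|S|}\,(\det G_S)^{1/2}\exp\left(-\|Y-Xu\|^2/\beta\right),
\]
where $a_0$ is a constant multiple of $e^{-\tau^2/\beta}$. Put $v=u+u'$ and $w=u-u'$. Then
\[
\|Y-Xu\|^2+\|Y-Xu'\|^2=2\|Y-Xv/2\|^2+\tfrac12\|w\|^2+\tfrac12w^\top\Gamma w .
\]
Given $(U,M,v)$, the distribution of $w\in\RR^U$ is therefore proportional to
\begin{equation}\label{fiber}
(\det G_S\det G_{S'})^{1/2}\exp\left(-\frac{\|w\|^2+w^\top\Gamma w}{2\beta}\right)\prod_{j\in U}\nu_j(dw_j).
\end{equation}
Here $\nu_j$ is Lebesgue measure for $j\notin M$, and
\[
\nu_j=\delta_{v_j}+\delta_{-v_j}+\frac{a_0}{2p}\,\text{Lebesgue}\qquad\text{for }j\in M .
\]
The three terms correspond to $j$ belonging to $S$ only, to $S'$ only, or to both. We write $\kappa_j$ for this three-valued \emph{type}. The Lebesgue term is the reason for the random enlargement of $S\sd S'$. It will give variance bounds that do not depend on the size of $v_j$.

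Distribution \eqref{fiber} is invariant under $w\mapsto-w$, which exchanges $S$ and $S'$. Thus
\begin{equation}\label{sym}
\EE\left[(f(S)-f(S'))^2\mid U,M,v\right]\le4\,\var(f(S)\mid U,M,v).
\end{equation}
Until further notice we hold $v$ and a good $(U,M)$ fixed.

\emph{Step 2: removing the interaction.} We use the Gaussian decomposition of \citet{BB}. Let $\Sigma$ be diagonal, with entries $\sigma_j=\tau$ on $M$ and $\sigma_j=1$ on $U\setminus M$. By (E1),
\[
\lambda:=\|\Sigma\Gamma_U\Sigma\|/\beta\le C(\tau^2\rho_{d_0}+\tau\rho_s)\le C\eta .
\]
The matrix $J=\lambda I-\Sigma\Gamma_U\Sigma/\beta$ satisfies $0\preceq J\preceq2\lambda I$. Put $x=\Sigma^{-1}w$ and draw $\phi\sim N(J^{1/2}x,I)$. Given $\phi$, the distribution of $w$ is proportional to
\begin{equation}\label{tilted}
(\det G_S\det G_{S'})^{1/2}\prod_{j\in U}e^{-\lambda_j(w_j-z_j)^2/2}\,\nu_j(dw_j),
\end{equation}
where $\lambda_j=1/\beta+\lambda/\sigma_j^2$ and $z_j$ depends on $\phi$. For $j\in M$, the $j$th factor, once normalized, has second moment about $z_j$ at most
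\begin{equation}\label{site}
\frac1{\lambda_j}+2\sup_t\frac{t^2e^{-\lambda_jt^2/2}}{e^{-\lambda_jt^2/2}+a_0/(Cp)}\le C\log(p/a_0)\le C\tau^2 .
\end{equation}

\emph{Step 3: the determinants.} Under \eqref{tilted} the $w_j$ are independent given the types. The types interact only through the determinants. Inclusion of $j$ in $S$ carries the factor $q_j(S)^{1/2}$. A change in the membership of another variable $k$ alters $\log q_j(S)$ by $|\log(1-\varrho_{jk}^2)|$, where $\varrho_{jk}$ is the partial correlation between $X_j$ and $X_k$ given the columns in $S\setminus\{j,k\}$.

Up to bounded factors, the $\varrho_{jk}$ with $j\in S-k$ are off-diagonal entries in one row of $G_{S+k}^{-1}$. Those with $j\in U\setminus(S+k)$ are off-diagonal entries in one row of the Schur complement of $G_{S-k}$ in $G_U$. Both matrices lie within $2\|\Gamma_U\|$ of the identity. Hence $\sum_{j\ne k}\varrho_{jk}^2\le C\rho_s^2=o(1)$. The same bound holds for $S'$, so (F3) applies to the types. In particular,
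\begin{equation}\label{dob}
\var(f(S)\mid\phi)\le2\sum\nolimits_{j\in M}\EE\left[\var(f(S)\mid\phi,\kappa_{-j})\mid\phi\right].
\end{equation}

Now apply (F3) to $\EE[\langle e,x\rangle\mid\phi,\kappa]$ for a unit vector $e$. The result is
\[
\var(\langle e,x\rangle\mid\phi)\le\beta+2\sum_{j\in M}\frac{e_j^2}{\tau^2}\,\EE\left[\var(w_j\mid\phi,\kappa_{-j})\mid\phi\right]\le C .
\]
The last step uses \eqref{site}, together with the fact that conditioning on $\kappa_{-j}$ reweights the $j$th factor by amounts between $0.9$ and $1.1$. For small $\eta$ we conclude that $\mathrm{cov}(J^{1/2}x\mid\phi)\preceq I/2$ for every $\phi$.

\emph{Step 4: averaging.} The negative log-density of $\phi$ has Hessian $I-\mathrm{cov}(J^{1/2}x\mid\phi)\succeq I/2$. The function $F(\phi)=\EE[f(S)\mid\phi]$ has gradient $\mathrm{cov}(f(S),J^{1/2}x\mid\phi)$, whose squared norm is at most $\frac12\var(f(S)\mid\phi)$. By (F4) and \eqref{dob},
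\[
\var f(S)\le2\,\EE\,\var(f(S)\mid\phi)\le4\sum\nolimits_{j\in M}\EE\,\var(f(S)\mid\phi,\kappa_{-j}).
\]
Finally, average over $v$ and the good pairs $(U,M)$. The variables $(U,M,\kappa_{-j})$ determine the set $S-j$. The averaged right side is therefore at most
\[
4\sum\nolimits_{j\in[p]}\EE\,\var(f(S)\mid S-j)\le4\dd(f).
\]
Together with \eqref{sym}, this proves \eqref{goal}.
\end{proof}

\section{An upper bound on the mixing time}\label{sec:time}

\begin{theorem}\label{thm:time}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-p^{-2}$ the following holds for every admissible $\That$ and every $\delta\in(0,1)$. The lazy chain started at $\That$ is within total variation distance $\delta$ of $\pi$ after
\[
1200\,p\left(\log(1/\delta)+Cs\log p\right)
\]
steps.
\end{theorem}

\begin{proof}
Summation of the first inequality in \eqref{big} gives $1/\pi(\That)\le2p^{Cs}$. Apply (F1) and Theorem~\ref{thm:main}.
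\end{proof}

\section{An upper bound on the spectral gap}\label{sec:slow}

We now turn to smaller samples, with every nonzero coefficient at the critical size. Define
\[
\alpha=\sqrt{\frac{nL}{s\tau^3}}\asymp\left(\frac{n\log\log p}{s(\log p)^{3/2}}\right)^{1/2}.
\]
The standing assumptions imply $\alpha\ge\tau^{-1/2}$.

\begin{theorem}\label{thm:slow}
Under the standing assumptions, suppose $\theta_j=\tau$ for every $j\in T$. There is a constant $C$ such that the following assertions hold when $\alpha\le1/C$.
\begin{enumerate}[(i)]
\item With probability $1-o(1)$, for every admissible $\That$,
\[
1/\gap(P)\ge ps\exp\left(-C(\log p)^{3/4}\right).
\]
\item For $1\le m\le1/(C\alpha)$, with probability at least $p^{-C\alpha m}$, for every admissible $\That$,
\[
1/\gap(P)\ge p^m .
\]
\end{enumerate}
\end{theorem}

If $n=o(s(\log p)^{3/2}/\log\log p)$ then $\alpha\to0$. The choice $m=\alpha^{-1/2}$ then gives a superpolynomial relaxation time with probability at least $p^{-o(1)}$. Thus Theorem~\ref{thm:main} fails in this range even if $600p$ is replaced by any polynomial in $p$ and $p^{-2}$ is replaced by any negative power of $p$.

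Most of the argument concerns $\pi_T$, the distribution $\pi$ conditioned on the subsets of $T$. It depends only on $\omega=(X_T,\epsilon)$. Let $\QQ$ be the joint distribution of $\omega$ and two conditionally independent draws $S$ and $S'$ from $\pi_T$. Coefficient vectors in this section are indexed by $T$. Put
\[
g=X_T^\top\epsilon\qquad\text{and}\qquad\xi=G_T^{-1}g=\that_T-\theta .
\]
Let $\ww$ be the set of $\omega$ for which
\begin{enumerate}[(W1)]
\item $\|\Gamma_T\|\le1/(100\tau)$, and $\|\Gamma_A\|\le C\rho_{|A|+s/\tau}$ for every $A\subseteq T$;
\item $\|g\|^2\le2s$ and $\|\xi\|_1\ge0.7s$.
\end{enumerate}
The argument for (E1) and Gaussian concentration give $\PP(\ww^c)=O(p^{-3})$ when $C_0$ is large.

For $R\subseteq T$, the vector $\theta-\that_R$ equals $\tau$ on $T\setminus R$. On $R$ it equals $-G_R^{-1}(g+\tau\Gamma_T\one_{T\setminus R})_R$. Also $X_T^\top r_R=G_T(\theta-\that_R)+g$. Thus, on $\ww$,
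\begin{equation}\label{approx}
\|\that_R-\tau\one_R\|\le3\sqrt s\qquad\text{and}\qquad\|X_T^\top r_R-\tau\one_{T\setminus R}\|\le5\sqrt s\qquad\text{for all }R\subseteq T .
\end{equation}

Both of the next two lemmas are proved by a change of variables in $\omega$, with the sampled sets held fixed. A prime on $\pi_T$ indicates its value at the transformed $\omega$.

\subheading{The noise keeps two samples apart}
\vspace{-\baselineskip}
\begin{lemma}\label{apart}
There are positive constants $c_1$ and $C_1$ such that, with probability $1-o(1)$,
\[
\QQ\{|S\sd S'|\ge c_1s/\tau\mid\omega\}\ge\tfrac12\exp(-C_1\tau^{3/2}).
\]
\end{lemma}

\begin{proof}
Suppose $\omega\in\ww$. The difference $\|r_R\|^2-\|r_T\|^2$ is a quadratic form in $(\theta+\xi)_{T\setminus R}$, whose matrix lies within $\|\Gamma_T\|$ of the identity. Hence
\[
\|r_R\|^2+\tau^2|R|=\text{constant}+2\tau\sum\nolimits_{j\in T\setminus R}\xi_j+\text{error},
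\qquad|\text{error}|\le\tau s/50+Cs .
\]
Except with $\pi_T$ probability $e^{-s}$, the left side at $R=S$ exceeds its minimum by at most $2\beta s$. In that case the sign vector $x=\one_S-\one_{T\setminus S}$ satisfies
\begin{equation}\label{aligned}
\langle\xi,x\rangle\ge\|\xi\|_1-s/25-Cs/\tau\ge0.6s .
\end{equation}

For fixed $S$, replace $\epsilon$ by $\epsilon-tX_TG_T^{-1}x$, with $t=\sqrt\tau/s$. This map has unit Jacobian. Under \eqref{aligned} it multiplies the Gaussian density of $\omega$ by at least $\exp(0.6\sqrt\tau-o(1))$.

The map changes $X_T^\top Y$ by $-tx$. It therefore increases $\log(\pi_T(R)/\pi_T(S))$ by at most $2(t\|h\|_1+t^2s)/\beta$, where $h=\that_R-\that_S$. Put $k=|R\sd S|$. By \eqref{diff}, (W1) and \eqref{approx},
\[
\|h\|_1\le(\sqrt k+\sqrt s/\tau)\|h\|\le(\sqrt k+\sqrt s/\tau)(\tau\sqrt k+6\sqrt s)\le C(\tau k+s/\tau).
\]
The increase is thus at most $C_1\tau^{3/2}$ for every $R$. For a small enough $c_1$ it is at most $\sqrt\tau/10$ when $k<c_1s/\tau$.

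Let $\ff$ consist of the pairs $(\omega,S)$ for which $\omega\in\ww$, inequality \eqref{aligned} holds, and
\[
\pi_T\{R:|R\sd S|\ge c_1s/\tau\}\le\exp(-C_1\tau^{3/2}).
\]
On $\ff$ we have $\pi_T'(S)\ge\pi_T(S)/(e^{\sqrt\tau/10}+1)$. The map multiplies the joint density of $(\omega,S)$ on $\ff$ by at least $e^{0.4\sqrt\tau}$. The image has probability at most one, so $\QQ(\ff)\le e^{-0.4\sqrt\tau}$. Markov's inequality completes the proof.
\end{proof}

\subheading{Building a barrier}
Call the pair $(S,S')$ \emph{distant} if $A=S\sd S'$ has size at least $c_1s/\tau$. For such a pair define
\[
\mu(R)=\frac{2\,|(R\sd S)\cap A|}{|A|}-1\qquad\text{for }R\subseteq[p].
\]
This function takes values in $[-1,1]$, with $\mu(S)=-1$ and $\mu(S')=1$.

\begin{lemma}\label{tilt}
Suppose $(S,S')$ is distant, $0<\Delta\le s/\tau$, $|a|\le1$, and $\alpha\le1$. There is an invertible linear map $\Psi_a$ of $\omega$, depending only on $(S,S',\Delta,a)$, such that at each $\omega\in\ww$:
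\begin{enumerate}[(i)]
\item $\pi_T'(R)=Z_a^{-1}\,\pi_T(R)\exp\left(\Delta(\mu(R)^2+a\mu(R))+O(\alpha\Delta)\right)$ for all $R\subseteq T$, where $Z_a$ is the $\pi_T$ expectation of $e^{\Delta(\mu^2+a\mu)}$;
\item the Gaussian density at $\Psi_a\omega$, multiplied by the Jacobian of $\Psi_a$, is at least $e^{-C\alpha\Delta}$ times the density at $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e=(\one_S-\one_{S'})/\sqrt{|A|}$ and $\ell=\tau\sqrt{|A|}/2$. There is a number $\chi_0$, with $|\chi_0|\le\ell$, for which
\[
\chi(R):=\langle e,\tau\one_{T\setminus R}\rangle=\chi_0+\ell\mu(R).
\]
With $\gamma=\beta\Delta/(2\ell^2)$ and $k=2\chi_0-a\ell$, define $\Psi_a$ by
\[
X_T'=X_T(I-\gamma ee^\top),\qquad\epsilon'=\epsilon+\gamma kX_Te .
\]
Notice that $\sqrt s/\ell\le C\tau^{-1/2}\le C\alpha$ and $\gamma\le C\Delta/(s\tau)\le C/\tau^2$.

For the new data, the residual at the old coefficient vector $\that_R$ equals $r_R-\gamma zX_Te$, where $z=\langle e,\theta-\that_R\rangle-k$. By \eqref{approx}, we have $z=\chi(R)-k+O(\sqrt s)$ and $\langle r_R,X_Te\rangle=\chi(R)+O(\sqrt s)$. The squared length of the residual is therefore
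\[
\|r_R\|^2-2\gamma\chi(R)(\chi(R)-k)+O(\gamma\ell\sqrt s+\gamma^2\ell^2).
\]
Because $X_R^\top r_R=0$, the inner products of this residual with the new columns in $R$ form a vector of length $O(\gamma\ell)$. The Gram matrix of those columns has eigenvalues above $1/2$. Refitting the coefficients thus reduces the squared length by only $O(\gamma^2\ell^2)$. All the error terms are $O(\alpha\Delta)$, and
\[
2\gamma\chi(\chi-k)=\beta\Delta(\mu^2+a\mu)+\text{constant}.
\]
Assertion (i) follows from \eqref{energy}.

The Jacobian is $(1-\gamma)^n$. The logarithm of the ratio in (ii) equals
\[
n\log(1-\gamma)+n(\gamma-\gamma^2/2)\|X_Te\|^2-\gamma k\langle g,e\rangle-\tfrac12\gamma^2k^2\|X_Te\|^2 .
\]
The last two terms are $O(\alpha\Delta)$. The first two sum to at least $-n\gamma\|\Gamma_A\|-Cn\gamma^2$. By (W1),
\[
n\gamma\|\Gamma_A\|\le\frac{C\Delta}{\tau^2}\sqrt{\frac{nL}{|A|}}\le C\alpha\Delta .
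\]
Also $n\gamma^2\le C\Delta n/(s\tau^3)\le C\alpha\Delta$.
\end{proof}

Let $\ff_1$ be the event that $\omega\in\ww$ and $(S,S')$ is distant. The values of $\mu^2+a\mu$ at $S$ and $S'$ sum to $2$. For each event $\ff\subseteq\ff_1$, Lemma~\ref{tilt} therefore gives
\begin{equation}\label{change}
\QQ(\Psi_a\ff)\ge e^{-C\alpha\Delta}\int_\ff e^{2\Delta}Z_a^{-2}\,d\QQ ,
\end{equation}
where $\Psi_a$ acts on $\omega$ and leaves $(S,S')$ unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $C_2$ be a large constant and suppose $C_2\tau^{3/2}\le\Delta\le s/\tau$.

\subheading{Mass near both samples}
The left side of \eqref{change} is at most one. For small $\alpha$ it follows that
\[
\QQ(\ff_1\cap\{Z_a\le e^{0.99\Delta}\})\le e^{-0.01\Delta}.
\]
Let $\ff_0$ be the part of $\ff_1$ where $Z_a>e^{0.99\Delta}$ for both $a=0.1$ and $a=-0.1$. By Lemma~\ref{apart}, Markov's inequality, and the choice of $C_2$,
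\begin{equation}\label{F0}
\QQ(\ff_0\mid\omega)\ge\tfrac14\exp(-C_1\tau^{3/2})\qquad\text{with probability }1-o(1).
\end{equation}
We have $\mu^2+0.1\mu\le0.9$ whenever $\mu\le0.9$, so that $Z_{0.1}\le e^{0.9\Delta}+e^{1.1\Delta}\pi_T\{\mu>0.9\}$. There is a similar bound for $Z_{-0.1}$. Thus, on $\ff_0$,
\begin{equation}\label{wells}
\pi_T\{\mu>0.9\}\ge e^{-0.12\Delta}\qquad\text{and}\qquad\pi_T\{\mu<-0.9\}\ge e^{-0.12\Delta}.
\end{equation}

\subheading{Variables outside $T$}
The set $T$ is admissible. On (E2), inequality \eqref{big} gives
\begin{equation}\label{large}
\pi\{R:|R|>3s\}\le p^{-5s}\pi(T).
\end{equation}
We claim that, for each collection $\mathcal{B}$ of subsets of $T$ determined by $\omega$,
\begin{equation}\label{nulls}
\pi\{R:R\cap T\in\mathcal{B},\ |R|\le3s\}\le2\pi(\mathcal{B}),
\end{equation}
except on an event of probability $O(p^{-3})$.

To prove the claim we may assume (E1), $\omega\in\ww$, and $\max_{j\notin T}(X_j^\top r_T)^2\le\tau^2/8$. The last bound fails with probability $O(p^{-3})$ because $\|r_T\|\le\|\epsilon\|$. For $R\subseteq T$ and $N\subseteq T^c$ with $|R\cup N|\le3s$, we have $\|r_R\|^2-\|r_{R\cup N}\|^2\le2\|X_N^\top r_R\|^2$. Hence
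\[
\frac{\pi(R\cup N)}{\pi(R)}\le\prod_{j\in N}\exp\left(\frac{4\langle X_j,r_R-r_T\rangle^2-\tau^2/2}{\beta}\right).
\]
On $\ww$ we have $\|r_R-r_T\|^2\le\|\Phi_TY\|^2\le2\tau^2s\le\beta n/16$. Given $\omega$, the factors are therefore independent with expectations at most $2p^{-D/2}$. Sum the products over nonempty $N$, then average over $R$ under $\pi_T(\cdot\mid\mathcal{B})$. The result has conditional expectation at most $(1+2p^{-D/2})^p-1\le p^{-3}$. Markov's inequality gives \eqref{nulls}.

\subheading{Proof of (i)}
Take $\Delta=C_2\tau^{3/2}$. By \eqref{F0}, with probability $1-o(1)$ some distant pair satisfies \eqref{wells}. By \eqref{large} and \eqref{nulls} we may also assume $\pi\{R:R\subseteq T\}\ge1/3$. Then $\var_\pi\mu\ge e^{-0.12\Delta}/4$.

Only the flips of variables in $A$ change $\mu$, each by $2/|A|$. Every jump involves a state of size greater than $3s$. Thus, whatever the admissible $\That$,
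\[
\ee(\mu)\le\frac2{p|A|}+4p^{-5s}\le\frac{C\tau}{ps}.
\]
The ratio of the two bounds gives (i).

\subheading{Proof of (ii)}
Take $\Delta=3m\log p$, which lies in the permitted range because $1\le m\le\sqrt\tau$. Apply \eqref{change} to $\ff_0$ with $a=0$. We have $Z_0\le e^\Delta$ and $\tau^{3/2}\le C\alpha\Delta$, so \eqref{F0} gives
\[
\QQ(\Psi_0\ff_0)\ge e^{-C\alpha\Delta}.
\]
By Lemma~\ref{tilt}(i) and \eqref{wells}, after the transformation each of the sets $\{\mu>0.9\}$ and $\{\mu<-0.9\}$ has $\pi_T'$ mass at least $e^{(0.69-C\alpha)\Delta}/Z_0$. The set $\{|\mu|\le1/2\}$ has mass at most $e^{(0.25+C\alpha)\Delta}/Z_0$. Thus, with probability at least $e^{-C\alpha\Delta}$, the point $\omega$ admits a distant pair for which
\[
w_0:=\min\left(\pi_T\{\mu>0.9\},\pi_T\{\mu<-0.9\}\right)\ge e^{-\Delta/3}
\quad\text{and}\quad
\pi_T\{|\mu|\le1/2\}\le e^{-0.4\Delta}w_0 .
\]
Choose the first such pair in some fixed ordering. Discard an event of probability $O(p^{-3})$ to ensure that \eqref{large} holds, and that \eqref{nulls} holds for $\mathcal{B}=\{R\subseteq T:|\mu(R)|\le1/2\}$. The upper bound on $m$ ensures that the remaining probability is at least $p^{-C\alpha m}$.

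Any transition out of $\mathcal{M}=\{R:\mu(R)>0\}$ either starts in $\{|\mu|\le1/2\}$ or involves a state of size greater than $3s$. Writing $\pi_0$ for $\pi\{R:R\subseteq T\}$, we get
\[
\ee(\one_{\mathcal{M}})\le\pi_0\left(2e^{-0.4\Delta}w_0+p^{-5s}\right)\le3e^{-0.4\Delta}\pi_0w_0 .
\]
On the other hand $\var_\pi\one_{\mathcal{M}}\ge\pi_0w_0/2$. It follows that $\gap(P)\le6e^{-0.4\Delta}\le p^{-m}$.
\end{proof}

The proof of (ii) uses very little about $P$. It applies unchanged to every $\pi$-reversible chain that alters at most $c_1s/(4\tau)$ variables in each step. In particular, neither swap moves nor locally informed proposals remove the barrier.

\section{Choice of initializer}\label{init}

Theorems~\ref{thm:main} and~\ref{thm:time} need an admissible set, with a constant $c_0$ that does not depend on $D$. PY used a thresholded lasso. For completeness we give the short argument for iterative hard thresholding, which is due to \citet{BD}.

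Start from $u_0=0$. Obtain $u_{k+1}$ by keeping the $s$ coordinates of largest magnitude in
\[
z_k=u_k+X^\top(Y-Xu_k)=\theta-\Gamma(u_k-\theta)+X^\top\epsilon .
\]
Let $U$ be the union of $T$ with the support of $u_{k+1}$. On $U$, the vector $u_{k+1}$ is at least as close to $z_k$ as $\theta$ is. Thus, on (E1) and (E2),
\[
\|u_{k+1}-\theta\|\le2\|(z_k-\theta)_U\|\le\tfrac15\|u_k-\theta\|+2\sqrt{44s\log p}.
\]
After $O(\log(n+\|Y\|))$ iterations the error is below $20\sqrt{s\log p}$. The support $\That$ of the last iterate then satisfies
\[
\|(I-\Phi_{\That})X\theta\|^2\le\|X(u_k-\theta)\|^2\le440\,s\log p .
\]
It is admissible with $c_0=440$, whatever the sizes of the coefficients.

\end{document}
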